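\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathscr{D}}
\newcommand{\Y}{\bm{Y}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of posterior graph selection consistency\\ for high-dimensional Bayesian DAG models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian directed acyclic graph (DAG) models encode conditional independence through zeros in the Cholesky factor of the precision matrix. Cao, Khare and Ghosh showed that the posterior under a DAG-Wishart prior selects the true graph even when the dimension $p$ far exceeds the sample size $n$. We give a short proof, based on one Gaussian convolution and the binomial theorem. It needs no concentration inequality beyond Markov's and no division into cases. The expected posterior mass of all false graphs is shown to be at most $\exp(-\sqrt{n\log p})$, with no restriction on the number of edges. The original proof uses three conditions beyond its printed hypotheses. We assume these only in the same or a weaker form, and show that the theorem is false if any one is omitted.
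\end{abstract}

\section{Introduction}\label{sec:intro}

When variables outnumber observations, their dependence can be learned only under structural assumptions. Gaussian DAG models assume that the variables are ordered and that each one depends directly on only a few of the later ones. Equivalently, the Cholesky factor of the precision matrix is sparse, and its nonzero entries form a directed graph. Ben-David et al.\ \cite{BLMR} introduced the conjugate DAG-Wishart priors for these models. Combined with a prior on graphs, they give posterior graph probabilities in closed form.

Cao, Khare and Ghosh \cite{CKG} studied this posterior in high dimensions. Their main result has three forms: the largest posterior odds of a false graph against the true one tend to zero in probability (their Theorem 4.1); the convergence is almost sure if $p$ grows faster than some power of $n$ (Theorem 4.2); and the posterior probability of the true graph tends to one if the prior bounds the number of edges (Theorem 4.3). Their proof controls the sample covariance matrix entrywise and transfers this control to inverses of its submatrices. It then treats five cases, according to the size of a candidate parent set and its relation to the true one.

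Later work reaches weaker signals by changing the prior. Lee, Lee and Lin \cite{LLL} use an empirical prior and a fractional likelihood, and rely on restricted eigenvalue bounds and on central and noncentral chi-square inequalities. Cao, Khare and Ghosh \cite{CKG2} treat spike and slab priors with more flexible priors on graphs. Zhou and Chang \cite{ZC} analyze a generalization of the model of \cite{LLL} along paths of local moves. All three papers bound the size of the candidate parent sets.

Our aim is a simpler proof for the original prior. The idea is to average over the covariates instead of conditioning on them. The marginal likelihood of a parent set is a probability density that does not involve the omitted parents. After taking a square root, we can integrate those parents out exactly. This gives one bound for every parent set, including sets with more than $n$ elements (Lemma \ref{lem:root}), and the bounds are summed by the binomial theorem. All three forms of the result follow, without the extra conditions of the second and third.

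Several ingredients are classical. Square roots of likelihood ratios are used for posterior consistency by Walker and Hjort \cite{WH} and Walker \cite{W}. Averaging a power of the likelihood over a random input is Gallager's random coding argument \cite{Ga}; see Aksoylar, Atia and Saligrama \cite{AAS} for its use in support recovery. Lemma \ref{lem:root} can be viewed as a Gaussian case of Sibson's formula \cite{Si} for the information radius of order $1/2$. Rossell \cite{R} also sums expected posterior model probabilities, which he bounds through chi-square and $F$ tails. Our contribution is to combine these ideas so that the DAG-Wishart posterior can be analyzed without estimating the covariance matrix. No result from these papers is needed in the proof.

One qualification is necessary. Under its hypotheses exactly as printed, the result of \cite{CKG} is false, and its proof uses three further conditions. We identify them in Section \ref{sec:main} and give counterexamples in Section \ref{sec:examples}. Our hypotheses are weaker than those used in that proof. Numbering and wording refer throughout to the arXiv version of \cite{CKG}. Its separate results on non-local priors and estimation rates are not considered here.

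Sections \ref{sec:prelim} and \ref{sec:model} fix notation and compute the posterior. Section \ref{sec:main} states the results and Section \ref{sec:proof} proves them. Section \ref{sec:discussion} compares the argument and the assumptions with the original ones.

\section{Preliminaries}\label{sec:prelim}

Let $\phi_v$ denote the density of $N_n(0,vI_n)$. For a positive definite $p\times p$ matrix $M$ and an index set $A$ not containing $i$, write
\begin{equation}\label{eq:schur}
M_{i|A}=M_{ii}-M_{iA}M_{AA}^{-1}M_{Ai}
=\min\{x^TMx:\ x_i=1,\ x_j=0\text{ for }j\notin A\cup\{i\}\}.
\end{equation}
Both $M_{i|A}$ and $\det M_{AA}$ are nondecreasing in $M$ for the positive semidefinite order $\preceq$. An empty determinant equals $1$.

\subsection{Gaussian DAG models}

All our DAGs have vertices $1,\dots,p$, with $p\ge2$, and their edges point from larger to smaller vertices. A DAG $\G$ is therefore an arbitrary choice of parent sets $pa_i(\G)\subseteq\{i+1,\dots,p\}$. Its Gaussian model consists of the laws $N_p(0,(LD^{-1}L^T)^{-1})$, where $D$ is positive diagonal, $L$ is unit lower triangular, and $L_{ji}=0$ for $j>i$ with $j\notin pa_i(\G)$.

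Arrange an i.i.d.\ sample $\Y=(\Y_1,\dots,\Y_n)$ as the rows of an $n\times p$ matrix $X$. Let $X_i$ be its $i$th column and $X_A$ the submatrix of columns in $A$. The likelihood is
\begin{equation}\label{eq:lik}
\prod_{i=1}^p\phi_{D_{ii}}(XL_{\cdot i}),\qquad XL_{\cdot i}=X_i+\sum_{j\in pa_i(\G)}L_{ji}X_j,
\end{equation}
and its $i$th factor is the conditional density of $X_i$ given $X_{i+1},\dots,X_p$.

\subsection{DAG-Wishart distribution}

The DAG-Wishart distribution \cite{BLMR}, with positive definite scale $U$ and shapes $\alpha_1,\dots,\alpha_p$, has density in the free entries of $(D,L)$ proportional to
\[
\prod_{i=1}^p D_{ii}^{-\alpha_i/2}\exp\Big(-\frac{L_{\cdot i}^TUL_{\cdot i}}{2D_{ii}}\Big).
\]
Put $A=pa_i(\G)$ and $a=(\alpha_i-|A|)/2-1$, and suppose $a>0$. A Gaussian integral followed by a gamma integral shows that the $i$th factor has mass $(2\pi)^{|A|/2}(\det U_{AA})^{-1/2}\,\Gamma(a)\,(2/U_{i|A})^a$. Multiplication by the $i$th factor of \eqref{eq:lik} contributes $(2\pi)^{-n/2}$, replaces $a$ by $a+n/2$, and replaces $U$ by
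\[
V=U+X^TX.
\]
Hence the marginal likelihood at vertex $i$ is
\begin{equation}\label{eq:m}
m_{iA}(a)=\frac{\Gamma(a+n/2)}{\Gamma(a)}
\Big(\frac{\det U_{AA}}{\det V_{AA}}\Big)^{1/2}
\Big(\frac{U_{i|A}}{V_{i|A}}\Big)^{a}\,(\pi V_{i|A})^{-n/2}.
\end{equation}
This is a function of $(X_i,X_A)$ alone. For each fixed $X_A$ it is a probability density in $X_i$, because it is a mixture of normal densities.

\section{Model specification}\label{sec:model}

In the hierarchical model of \cite{CKG}, each possible edge is present independently with probability $q$. Given $\G$, the pair $(D,L)$ is DAG-Wishart with scale $U$ and shapes $\alpha_i(\G)$, and the data have likelihood \eqref{eq:lik}. We take the shapes to be \emph{modular} in the sense of \cite{GH}: $\alpha_i(\G)$ depends on $\G$ only through $pa_i(\G)$. The usual choice $\alpha_i(\G)=|pa_i(\G)|+\text{constant}$ has this property. For $A=pa_i(\G)$, set
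\[
a_{iA}=\frac{\alpha_i(\G)-|A|}{2}-1,\qquad m_{iA}=m_{iA}(a_{iA}),\qquad \lambda=\frac{q}{1-q}.
\]
The posterior probability $\Pi(\G\mid\Y)$ of the graph with parent sets $A_1,\dots,A_p$ is proportional to $\prod_i\lambda^{|A_i|}m_{iA_i}$. The parent sets are thus independent under the posterior, and
\begin{equation}\label{eq:post}
\Pi(pa_i=A\mid\Y)=\frac{\lambda^{|A|}m_{iA}}{\sum_{B\subseteq\{i+1,\dots,p\}}\lambda^{|B|}m_{iB}}.
\end{equation}

\section{DAG selection consistency: main results}\label{sec:main}

Suppose the observations are i.i.d.\ $N_p(0,\Sigma_0)$, where $\Sigma_0^{-1}=L_0D_0^{-1}L_0^T$. Write $\bar P$ and $\bar E$ for the corresponding probability and expectation. The true DAG $\G_0$ has parent sets $T_i=\{j>i:(L_0)_{ji}\ne0\}$. Let $d$ be the largest number of nonzero entries in a column of $L_0$; we use only that $d\ge1$ and $|T_i|\le d$. Let $s$ be the minimum of $|(L_0)_{ji}|$ over all $i$ and $j\in T_i$, and put $\sigma_i^2=(D_0)_{ii}$. The dimension, the true model and the hyperparameters may all vary with $n$. The constants $k,c,\delta_1,\delta_2$ below do not, and limits are taken as $n\to\infty$.

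\begin{assumption}\label{a1}
The eigenvalues of $\Sigma_0$ lie in $[\epsilon,1/\epsilon]$, where $\epsilon=\epsilon_n\in(0,1]$ and, for some $k>0$,
\[
\epsilon^{-4}\Big(\frac{\log p}{n}\Big)^{\frac12-\frac1{2+k}}\to0.
\]
\end{assumption}

\begin{assumption}\label{a2}
$d^{\,2+k}\sqrt{(\log p)/n}\to0$.
\end{assumption}

\begin{assumption}\label{a3}
$q=e^{-n\eta}$, where $\eta=d\,((\log p)/n)^{1/(2+k)}$.
\end{assumption}

\noindent
These are Assumptions 1--3 of \cite{CKG}, except that a second limit in their Assumption 2 is not needed.

\begin{assumption}\label{a4}
$\eta\max_i\sigma_i^2/(\epsilon s^2)\to0$. (This is void when $\G_0$ has no edges.)
\end{assumption}

\noindent
The signal condition printed in \cite{CKG} is $\eta d/(\epsilon s^2)\to0$, while the proof of Lemma 5.6 there uses $\eta d/(\epsilon^2s^2)\to0$. The latter implies Assumption \ref{a4}, since $\sigma_i^2\le(\Sigma_0)_{ii}\le1/\epsilon$. The printed condition also implies it whenever $\max_i\sigma_i^2=O(d)$, in particular for fixed $\epsilon$. In general the printed condition does not suffice (Example \ref{ex1}).

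\begin{assumption}\label{a5}
(i) $2<\alpha_i(\G)-|pa_i(\G)|<c$ for all $i$ and $\G$.
(ii) The eigenvalues of $U$ lie in $[\delta_1,\delta_2]\subset(0,\infty)$.
(iii) The shapes are modular.
(iv) The ratio $\kappa=\max_{i,A}a_{iA}/a_{iT_i}$ satisfies $\log\kappa=o(n\eta)$.
\end{assumption}

\noindent
Parts (i) and (ii) form Assumption 5 of \cite{CKG}, and the other two are implicit there. Part (iii) is what allows vertices with the correct parent set to be dropped from the posterior ratio in the proof of their Theorem 4.1. The proof of their Lemma 5.1 bounds a quotient of gamma functions by $O(n^c)$, which forces $\kappa$ to be polynomially bounded in $n$ and so implies (iv). Neither part can be omitted (Examples \ref{ex2} and \ref{ex3}). For the usual choice of shapes both hold, with $\kappa=1$.

We number the results as in \cite{CKG}. The first compares each false graph with the true one.

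\begin{theorem}[Posterior ratio consistency]\label{t1}
If Assumptions \ref{a1}--\ref{a5} hold, then
\[
\max_{\G\ne\G_0}\frac{\Pi(\G\mid\Y)}{\Pi(\G_0\mid\Y)}\xrightarrow{\ \bar P\ }0.
\]
\end{theorem}

\noindent
When this maximum is below $1$, the true graph is the only posterior mode.

\begin{cor}[Consistency of the posterior mode]
If Assumptions \ref{a1}--\ref{a5} hold, then $\G_0$ is the unique posterior mode with probability tending to one.
\end{cor}

\noindent
The almost sure version needs no lower bound on the growth of $p$.

\begin{theorem}[Almost sure posterior ratio consistency]\label{t2}
If Assumptions \ref{a1}--\ref{a5} hold, then the convergence in Theorem \ref{t1} is almost sure, whatever the joint law of the samples for different $n$.
\end{theorem}

\noindent
The last result controls all false graphs together and implies the other two.

\begin{theorem}[Strong selection consistency]\label{t3}
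If Assumptions \ref{a1}--\ref{a5} hold, then for all large $n$,
\begin{equation}\label{eq:main}
\bar E\,[1-\Pi(\G_0\mid\Y)]\le e^{-\sqrt{n\log p}},
\end{equation}
and $\Pi(\G_0\mid\Y)\to1$ almost surely. Both conclusions remain true if the prior is restricted to any collection of DAGs containing $\G_0$.
\end{theorem}

\begin{remark}
Theorem 4.3 of \cite{CKG} concerns the collection of DAGs with at most $\frac18d\,(n/\log p)^{(1+k)/(2+k)}$ edges. It presupposes that $\G_0$ belongs to this collection, since otherwise $\G_0$ has posterior probability zero.
\end{remark}

\section{Proof of Theorems \ref{t1}, \ref{t2} and \ref{t3}}\label{sec:proof}

Let $f_i=\phi_{\sigma_i^2}(X(L_0)_{\cdot i})$ be the $i$th factor of the true likelihood. Throughout, $A$ is an arbitrary subset of $\{i+1,\dots,p\}$. The first lemma limits how well any density based on $X_A$ can compete with $f_i$.

\begin{lemma}\label{lem:root}
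Suppose Assumption \ref{a1} holds, and let $g(y\mid X_A)$ be a probability density in $y\in\mathbb R^n$ for each value of $X_A$. Then
\[
\bar E\sqrt{\frac{g(X_i\mid X_A)}{f_i}}\le\Big(1+\frac{\epsilon s^2|T_i\setminus A|}{2\sigma_i^2}\Big)^{-n/4}.
\]
\end{lemma}

\begin{proof}
Let $\mu=-\sum_{j\in T_i}(L_0)_{ji}X_j$, so that $f_i=\phi_{\sigma_i^2}(X_i-\mu)$. The rows of $X$ are i.i.d.\ Gaussian, so the law of $\mu$ given $X_A$ is $N_n(X_Ab,\tau^2I_n)$ for some nonrandom $b$ and $\tau\ge0$. The residual is $\mu-X_Ab=Xw$, where $w_j=-(L_0)_{ji}$ for $j\in T_i\setminus A$. Therefore
\[
\tau^2=w^T\Sigma_0w\ge\epsilon s^2|T_i\setminus A|.
\]
Put $v=\sigma_i^2+\tau^2/2$. We have $\sqrt{\phi_u}=(8\pi u)^{n/4}\phi_{2u}$ for every $u>0$, and variances add under convolution. Hence, for fixed $y$,
\[
\bar E\Big[\sqrt{\phi_{\sigma_i^2}(y-\mu)}\,\Big|\,X_A\Big]
=(8\pi\sigma_i^2)^{n/4}\phi_{2v}(y-X_Ab)
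=\Big(\frac{\sigma_i^2}{v}\Big)^{n/4}\sqrt{\phi_v(y-X_Ab)}.
\]
Integrating out $X_i$ given $X_{i+1},\dots,X_p$, and then $\mu$ given $X_A$, we obtain
\begin{align*}
\bar E\sqrt{\frac{g(X_i\mid X_A)}{f_i}}
&=\bar E\int\sqrt{g(y\mid X_A)\,\phi_{\sigma_i^2}(y-\mu)}\,dy\\
&=\Big(\frac{\sigma_i^2}{v}\Big)^{n/4}\,\bar E\int\sqrt{g(y\mid X_A)\,\phi_v(y-X_Ab)}\,dy.
\end{align*}
The last integral is at most $1$ by the Cauchy--Schwarz inequality.
\end{proof}

We apply this to the densities $g_{iA}=m_{iA}(a_{iA}+1)$. The shift by one serves only to cover values of $a_{iA}$ near zero. The second lemma is deterministic, and bounds each Bayes factor by a multiple of $g_{iA}/f_i$.

\begin{lemma}\label{lem:bf}
Suppose Assumptions \ref{a1} and \ref{a5} hold and $n\ge4$. Let $W=\tr(V)/\delta_1$. Then for all $i$ and $A$,
\[
\frac{m_{iA}}{m_{iT_i}}\le K\,\frac{g_{iA}}{f_i},\qquad\text{where } K=\kappa\,\Gamma(c)\,e^{\delta_2/(2\epsilon)}\,W^{(d+c)/2}.
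\]
\end{lemma}

\begin{proof}
Write $T=T_i$ and $\ell=(L_0)_{\cdot i}$. Since $U\preceq V\preceq WU$ and $\Gamma$ is increasing on $[2,\infty)$, formula \eqref{eq:m} gives
\begin{align}
\frac{m_{iA}}{g_{iA}}&=\frac{a_{iA}}{a_{iA}+n/2}\,\frac{V_{i|A}}{U_{i|A}}\le\frac{2a_{iA}}{n}\,W,\label{eq:shift}\\
m_{iT}&\ge\frac{\Gamma(n/2)}{\Gamma(a_{iT})}\,W^{-d/2-a_{iT}}\,(\pi V_{i|T})^{-n/2}.\label{eq:lower}
\end{align}
Next, $\sigma_i^2=\ell^T\Sigma_0\ell\ge\epsilon\|\ell\|^2$, so \eqref{eq:schur} yields
\[
\|X\ell\|^2=\ell^TV\ell-\ell^TU\ell\ge V_{i|T}-\delta_2\sigma_i^2/\epsilon.
\]
Put $x=V_{i|T}/(2\sigma_i^2)$. Because $x^{n/2}e^{-x}\le\int_x^\infty t^{n/2}e^{-t}\,dt\le\frac n2\Gamma(n/2)$, it follows that
\begin{equation}\label{eq:f}
f_i\le e^{\delta_2/(2\epsilon)}(\pi V_{i|T})^{-n/2}x^{n/2}e^{-x}
\le e^{\delta_2/(2\epsilon)}(\pi V_{i|T})^{-n/2}\,\frac n2\,\Gamma(n/2).
\end{equation}
Together, \eqref{eq:shift}--\eqref{eq:f} give
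\[
\frac{m_{iA}}{g_{iA}}\cdot\frac{f_i}{m_{iT}}
\le\frac{a_{iA}}{a_{iT}}\,\Gamma(a_{iT}+1)\,e^{\delta_2/(2\epsilon)}\,W^{d/2+a_{iT}+1}.
\]
This is at most $K$. Indeed $W\ge1$ and $1<a_{iT}+1<c/2$, and by convexity $\Gamma(a_{iT}+1)\le\max\{\Gamma(1),\Gamma(c)\}=\Gamma(c)$.
\end{proof}

It remains to sum over parent sets.

\begin{proof}[Proof of Theorems \ref{t1}--\ref{t3}]
Let $r=\sqrt{n\log p}$. Assumption \ref{a1} gives $(\log p)/n\to0$, $1/\epsilon=O(n^{1/8})$ and $dr/(n\eta)=((\log p)/n)^{1/2-1/(2+k)}\to0$. Assumption \ref{a2} is equivalent to $d\eta\to0$. Thus
\begin{equation}\label{eq:rates}
\log n+\log p+1/\epsilon=o(r),\qquad dr=o(n\eta),\qquad d\eta\to0.
\end{equation}
From now on $n$ is large, so that $q\le\lambda\le2q$ and $p\sqrt\lambda\le1$.

By \eqref{eq:post}, $\Pi(pa_i=A\mid\Y)$ is at most $\lambda^{|A|-|T_i|}m_{iA}/m_{iT_i}$. A probability is at most its own square root, so the union bound and Lemma \ref{lem:bf} give
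\begin{equation}\label{eq:Z}
1-\Pi(\G_0\mid\Y)\le\sqrt K\,Z,\qquad
Z=\sum_{i=1}^p\sum_{A\ne T_i}\lambda^{(|A|-|T_i|)/2}\sqrt{\frac{g_{iA}}{f_i}}.
\end{equation}
For $t=|T_i\setminus A|\le d$, Assumption \ref{a4} and $d\eta\to0$ imply, uniformly in $i$ and $A$, that
\[
1+\frac{\epsilon s^2t}{2\sigma_i^2}\ge1+8\eta t\ge e^{4\eta t}.
\]
Lemma \ref{lem:root} therefore gives $\bar E\sqrt{g_{iA}/f_i}\le e^{-n\eta t}\le\lambda^t$. Now $|A|-|T_i|+2t$ is the size of the symmetric difference $A\triangle T_i$. By the binomial theorem,
\begin{equation}\label{eq:EZ}
\bar EZ\le\sum_{i=1}^p\sum_{A\ne T_i}\lambda^{|A\triangle T_i|/2}
\le p\big[(1+\sqrt\lambda)^p-1\big]\le2p^2\sqrt\lambda=e^{-n\eta/2+o(n\eta)}.
\end{equation}

By \eqref{eq:rates}, $\bar EW\le p(\delta_2+n/\epsilon)/\delta_1=e^{o(r)}$, and Markov's inequality gives $\bar P(W>e^{2r})\le e^{-2r+o(r)}$. On the event $W\le e^{2r}$ we have the nonrandom bound
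\[
\log K\le\log\kappa+\log\Gamma(c)+\frac{\delta_2}{2\epsilon}+(d+c)r=o(n\eta).
\]
Hence \eqref{eq:Z} and \eqref{eq:EZ} yield
\[
\bar E\,[1-\Pi(\G_0\mid\Y)]\le e^{-2r+o(r)}+e^{-n\eta/2+o(n\eta)}\le e^{-r},
\]
which is \eqref{eq:main}. Since $r\ge\sqrt{n\log2}$, these expectations are summable in $n$. So $\sum_n[1-\Pi(\G_0\mid\Y)]$ is almost surely finite, and $\Pi(\G_0\mid\Y)\to1$ almost surely. Restricting the prior to a collection containing $\G_0$ can only increase $\Pi(\G_0\mid\Y)$. This proves Theorem \ref{t3}. Theorems \ref{t1} and \ref{t2} follow because
\[
\max_{\G\ne\G_0}\frac{\Pi(\G\mid\Y)}{\Pi(\G_0\mid\Y)}\le\frac{1-\Pi(\G_0\mid\Y)}{\Pi(\G_0\mid\Y)}.\qedhere
\]
\end{proof}

\section{Discussion: comparison with the original analysis}\label{sec:discussion}

\subsection{Comparison: structure of the proof}

The proof in \cite{CKG} estimates the residual variance $V_{i|A}/n$ for each candidate $A$. Those estimates deteriorate as $A$ grows. Supersets of $T_i$ therefore need three lemmas, for three ranges of size, and subsets and non-nested sets need one each. Lemma \ref{lem:root} replaces all five, along with the covariance concentration and matrix perturbation bounds behind them. It uses only that $g_{iA}$ integrates to one, which holds for $A$ of any size. For the same reason we need neither the restricted eigenvalue event nor the chi-square tail bounds of \cite{LLL}.

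The edge restriction in \cite{CKG} comes from multiplying the largest posterior ratio by the number of graphs. In \eqref{eq:EZ} each wrong edge costs its own factor $\sqrt\lambda$, so the unrestricted sum is already small.

\subsection{Comparison: the printed assumptions}\label{sec:examples}

Each example below satisfies Assumptions 1--5 as printed in \cite{CKG} and violates only one of our Assumptions \ref{a4}, \ref{a5}(iii) and \ref{a5}(iv). In each, the posterior odds $R$ of the empty graph against $\G_0$ tend to infinity in probability, so the conclusions of all three theorems fail.

Take $n$ large, $k=2$, $p=n^2$ and $U=I_p$. For $1/\log n\le\theta\le1$ and $0<s\le1$, let an observation have coordinates
\[
y_2\sim N(0,\theta),\qquad y_1\mid y_2\sim N(sy_2,1/\theta),
\]
with $y_3,\dots,y_p$ i.i.d.\ standard normal and independent of $(y_1,y_2)$. The only true edge is $2\to1$, so $d=2$ and $\eta=2(2\log n/n)^{1/4}$. The covariance matrix of $(y_1,y_2)$ has determinant $1$ and trace at most $3/\theta$. We may thus take $\epsilon=\theta/3$, and Assumptions 1--3 of \cite{CKG} hold.

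The correlation $\rho$ of $y_1$ and $y_2$ satisfies $\rho^2=s^2\theta^2/(1+s^2\theta^2)$. By Chebyshev's inequality for the standardized variables, $\hat\rho=X_1^TX_2/(\|X_1\|\|X_2\|)$ equals $\rho+O_{\bar P}(n^{-1/2})$. Start from the shapes $\alpha_i(\G)=|pa_i(\G)|+4$, for which every $a_{iA}$ is $1$. For these shapes, \eqref{eq:m} shows that the odds equal
\begin{equation}\label{eq:odds}
R_*=\lambda^{-1}V_{22}^{1/2}\Big(1-\frac{V_{12}^2}{V_{11}V_{22}}\Big)^{1+n/2}
\ge\lambda^{-1}(1-\hat\rho^2)^{1+n/2}.
\end{equation}

\begin{example}[Signal size]\label{ex1}
Keep these shapes, and let $\theta=1/\log n$ and $s^2=\eta\theta^{-3/2}$. The printed signal condition holds, since $\eta d/(\epsilon s^2)=6\sqrt\theta\to0$. However, $\rho^2\le\eta\sqrt\theta$, so $\hat\rho^2=o_{\bar P}(\eta)$. By \eqref{eq:odds}, $\log R=\log R_*\ge n\eta(1-o_{\bar P}(1))$.
\end{example}

In the other two examples $\theta=s=1$. Every version of the signal condition then holds, and $\rho^2=1/2$ gives $\log R_*\ge-O_{\bar P}(n)$.

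\begin{example}[Modularity]\label{ex2}
For the graph $\G_0$ alone, change $\alpha_i$ from $4$ to $6$ at the vertices $i\ge3$. The identity in \eqref{eq:shift} gives
\[
R=R_*\prod_{i=3}^p\frac{2V_{ii}}{n+2}.
\]
Here $V_{ii}-1\sim\chi^2_n$. By Chernoff's bound and a union bound, all factors of the product exceed $3/2$ with probability tending to one. On that event $R\ge(3/2)^{n^2-2}R_*$.
\end{example}

\begin{example}[Comparable shapes]\label{ex3}
Change only $a_{1,\{2\}}$, from $1$ to $a=e^{-n^2}$. By \eqref{eq:m}, $m_{1,\{2\}}(a)\le m_{1,\{2\}}(1)\,V_{11}/\Gamma(a)$. Hence $R\ge R_*\Gamma(a)/V_{11}$, where $\Gamma(a)\sim e^{n^2}$ and $V_{11}=O_{\bar P}(n)$.
\end{example}

\end{document}
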